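# DEPTH LOWER BOUNDS FOR OPTIMIZING RELU NEURAL NETWORKS IN QUOTIENT COORDINATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Positive scaling changes the weights of a ReLU network but preserves the values of its paths. Quotient SGD exploits this by running gradient descent in coordinates on the quotient space, while Path-SGD gives each weight its own learning rate. We ask how closely methods of either kind can follow steepest descent in the Euclidean metric on all path values. We measure this by a condition number $\kappa$, taken over all gradients, at networks with nonzero and unshared weights. For fully connected networks with depth $L$, hidden width $h\ge3$, and at most $h$ inputs and outputs, we prove that *every* $C^1$ coordinate system on the quotient space has $\kappa\ge cL^{1-2/h}$ at some network, even when all signs are fixed. This is $\Omega(L)$ once $h\ge\log_2L$. Path-SGD has $\kappa\le L$ everywhere, and on fully connected networks with all widths at least two, no per-weight learning rates have a better worst case. The obstacle is not computational: we compute the exact steepest descent direction in time linear in the number of weights.

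## 1 INTRODUCTION

Deep neural networks are trained by gradient methods, and a gradient depends on how distances between networks are measured. For networks with rectified linear units (ReLU), the Euclidean distance between weights has a known defect. Multiplying the incoming weights of a hidden node by $c>0$ and its outgoing weights by $1/c$ can move the weights arbitrarily far without changing the function. The value of a path, which is the product of its weights, is unaffected.

Two kinds of algorithms build on this fact. Path-SGD (Neyshabur et al. (2015)) approximates steepest descent on the path values by updating each weight separately. The paper introducing Quotient SGD (Anonymous) objects that this approximation ignores the dependency among paths. It shows that a network with $m$ weights and $H$ hidden nodes has a quotient space of dimension $m-H$, and it runs SGD on the values of $m-H$ skeleton paths. The other path values then move as rational functions of these, so this is not steepest descent on all paths either. One might hope to close the gap with a better skeleton, or with nonlinear coordinates unrelated to skeletons. We show that this is impossible in deep networks.

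First, we prove a lower bound for all coordinate systems (Theorem 4.1). Consider a fully connected network with depth $L$, hidden width $h\ge3$, and at most $h$ inputs and outputs. Gradient descent in any $m-H$ coordinates of class $C^1$ has, at some network, condition number $\Omega(L^{1-2/h})$ relative to steepest descent on the paths. The bound holds at a single point, so tuning the learning rate does not remove it.

Second, we determine what Path-SGD loses (Theorems 4.3 and 4.4). On fully connected networks with all widths at least two, its condition number is exactly $L$ at every network with nonzero weights. This is the best possible worst case for per-weight learning rates. In the setting of Theorem 4.1 with $h\ge\log_2L$, no variant of Quotient SGD obtained by changing coordinates improves on this worst case by more than a constant factor.

Finally, we show that the two ideas succeed together. The quotient space has coordinates in which the path metric is diagonal. As a result, one extra term turns the Path-SGD direction into the exact steepest descent direction. It costs $O(m)$ operations on any feedforward graph without weight sharing.

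## 2 BACKGROUNDS

### 2.1 RELU NEURAL NETWORKS

A network is a directed acyclic graph with $m$ edges and $H$ hidden nodes. Its sources are the inputs and its sinks are the outputs. Each edge $e=(a\to b)$ has its own weight $w_e$, and **all weights are assumed nonzero**. A path $p$ runs from an input to an output and has value $v_p(w)=\prod_{e\in p}w_e$. The depth $L$ is the largest number of edges on a path.

A fully connected network has node layers $0,\dots,L$ of widths $h_0,\dots,h_L$, with $L\ge2$ and no biases. Weight layer $l$ joins node layers $l-1$ and $l$.

For a sign pattern $s\in\{\pm1\}^m$, let $\mathcal Q_s$ be the set of weights with these signs, modulo positive scaling. It is a manifold of dimension $D=m-H$. The skeleton path values form one coordinate system on it.

### 2.2 RELATED WORKS

Neyshabur et al. (2015) pose steepest descent on the path values and replace it by coordinatewise updates. Neyshabur et al. (2016) describe the same update as a diagonal quadratic approximation. Quotient SGD also appears as $\mathcal G$-SGD in Meng et al. (2019). Stock & Gribonval (2021) study the vector of all path values as an embedding of the network.

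The closest recent work is Lebeurrier et al. (2026), who rescale the weights to bring ordinary training closer to the path geometry. Leroy et al. (2026) interpret rescalings as a special class of per-weight learning rates. Theorem 4.4 limits all such methods. We know of no earlier lower bound covering arbitrary coordinates, and no earlier linear-time formula for the exact direction.

Our tools come from other areas. Lemma 3.3 is a form of the decomposition of the Fisher information of a Markov chain used for natural policy gradients (Kakade (2001); Bagnell & Schneider (2003)). A similar normalization is used for matrix product states (Haegeman et al. (2011)), and Badrinarayanan et al. (2015) train networks with unit-norm weight vectors. Theorem 4.1 uses the length–volume method for quasiconformal maps (Gehring & Väisälä (1965)), with a covering argument in the spirit of Korevaar (1993). The new ingredient is a family of curves of networks for which this method loses only an absolute constant, although the dimension grows with $h$ and $L$.

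## 3 PATH METRIC ON THE QUOTIENT SPACE

We first define the quantity to be bounded and then describe the metric. All proofs are in the Appendix.

### 3.1 DEFINITION OF THE CONDITION NUMBER

**Definition 3.1** *The path metric on $\mathcal Q_s$ is $G=\sum_p(dv_p)^2$, where the sum runs over all paths.*

Let $\ell$ be a scale-invariant loss that is differentiable at $w$, and put $g_e=w_e\,\partial\ell/\partial w_e$. Invariance implies that $g$ is a *flow* (see Du et al. (2018)): at each hidden node $a$, its incoming and outgoing sums agree. We write $g_a$ for their common value. The flows form a space $\mathcal F$ of dimension $D$, which is the cotangent space of $\mathcal Q_s$.

A preconditioned gradient method decreases the loss at a rate $q(g)$, where $q$ is a positive definite quadratic form on $\mathcal F$. Let $q_*$ be this form for steepest descent in $G$.

**Definition 3.2** *The condition number of the method at $w$ is*
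$$\kappa(w)=\max_{g\in\mathcal F\setminus0}\frac{q(g)}{q_*(g)}\Big/\min_{g\in\mathcal F\setminus0}\frac{q(g)}{q_*(g)}.$$

Thus $\kappa=1$ exactly when the method is steepest descent up to a scalar learning rate. The number also governs local convergence. The loss $\frac12\sum_p(v_p(w)-v_p(w^*))^2$ has Hessian $G$ at $w^*$. With the best constant learning rate, the linearized iteration on this loss contracts by the factor $(\kappa(w^*)-1)/(\kappa(w^*)+1)$.

### 3.2 STRUCTURE OF THE PATH METRIC

Define the *masses* $f_e=\sum_{p\ni e}v_p^2$ and $f_a=\sum_{p\ni a}v_p^2$, and the total mass $F=\sum_pv_p^2$. The vector $f=(f_e)$ is a flow. To compute it, put $\alpha=1$ at the inputs, $\beta=1$ at the outputs, and
$$\alpha_b=\sum_{e=(a\to b)}\alpha_aw_e^2,\qquad \beta_a=\sum_{e=(a\to b)}w_e^2\beta_b.\tag{1}$$
Then $f_a=\alpha_a\beta_a$ and $f_e=\alpha_aw_e^2\beta_b$.

**Lemma 3.3** *Each point of $\mathcal Q_s$ has a unique representative in which the outgoing weights of every hidden node $a$ form a unit vector $u_a$. Let $y$ collect its weights on the edges leaving the inputs. In this normal form,*
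$$G=|dy|^2+\sum_{a\text{ hidden}}f_a\,|du_a|^2.\tag{2}$$

There are no cross terms in (2), so the metric can be inverted explicitly.

**Theorem 3.4** *Steepest descent in $G$ is represented by the velocity*
$$\frac{\dot w_e}{w_e}=-\frac{g_e}{f_e}+\begin{cases}g_a/f_a&\text{if the tail $a$ of $e$ is hidden},\\0&\text{otherwise}.\end{cases}\tag{3}$$
*Its rate of descent is*
$$q_*(g)=\sum_e\frac{g_e^2}{f_e}-\sum_{a\text{ hidden}}\frac{g_a^2}{f_a}.\tag{4}$$

## 4 LOWER BOUNDS

### 4.1 COORDINATE METHODS

A *coordinate system* is an injective $C^1$ map $\rho:\mathcal Q_s\to\mathbb R^D$ with invertible differential. Gradient descent in these coordinates has $q(g)=|\nabla_\rho\ell|^2$. Its condition number $\kappa_\rho$ is the squared ratio of the largest and smallest singular values of $d\rho$, measured with respect to $G$.

For example, take two inputs, one hidden node and two outputs. Quotient SGD uses three path values, and the fourth is $v_4=v_2v_3/v_1$. Hence $G=I+\nabla v_4\nabla v_4^T$ and $\kappa_\rho=1+|\nabla v_4|^2$, which is unbounded. Our main theorem limits what any other choice of coordinates can achieve.

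**Theorem 4.1** *There is an absolute constant $c>0$ with the following property. Consider a fully connected network of depth $L$ with all hidden widths equal to $h\ge3$ and with $h_0,h_L\le h$. For every sign pattern $s$ and every coordinate system $\rho$ on $\mathcal Q_s$, there is a network $w$ with signs $s$ such that*
$$\kappa_\rho(w)\ge c\,L^{1-2/h},\qquad \frac1{hL^2}\le|w_e|\le2\ \text{ for all }e.$$
*In particular, $\kappa_\rho(w)\ge cL/4$ if $h\ge\log_2L$.*

The proof considers networks with one dominant path and two deep side branches, one after the other. The weights inside the branches sweep out a large volume. Yet any two such networks are joined by a short curve: turn one branch almost off, change its weights, turn it on again, and repeat with the other branch. Euclidean space cannot hold so much volume so close together. Using two branches keeps a fixed fraction of the dimensions at full size along each curve. This prevents a change of local scale from absorbing the discrepancy.

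The next result shows that the best worst case is finite. It also shows that networks with uneven masses are needed for the lower bound.

**Proposition 4.2** *(a) For every architecture and every $s$, some coordinate system has $\kappa_\rho\le Lm(H+1)$ on all of $\mathcal Q_s$.*

*(b) For a fully connected network with all hidden widths $h$, some coordinate system has $\kappa_\rho\le4B^2$ wherever $1/B\le hf_a/F\le B$ for all hidden nodes $a$.*

The coordinates in (a) are fixed linear combinations of the *sums* of $\sqrt{f_e}$ along the skeleton paths.

### 4.2 DIAGONAL METHODS

A *diagonal method* uses $\dot w_e=-\gamma_e\,\partial\ell/\partial w_e$, where the rates $\gamma_e>0$ may depend arbitrarily on $w$. This includes SGD after any rescaling. Path-SGD, for the Euclidean path norm, takes $\gamma_e=1/(\alpha_a\beta_b)$. Its rate of descent is $q_{\rm path}(g)=\sum_eg_e^2/f_e$.

**Theorem 4.3** *For every architecture, $q_*\le q_{\rm path}\le Lq_*$. For a fully connected network with all widths at least two, Path-SGD has $\kappa(w)=L$ at every $w$.*

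**Theorem 4.4** *Consider a fully connected network with all widths at least two.*

*(a) If all weights have the same magnitude, every diagonal method has $\kappa(w)\ge L$.*

*(b) Suppose all widths equal $h$, and the weights are independent centered Gaussians whose variance depends only on the layer. With probability at least $1-1/(hL)$, every diagonal method has*
$$\kappa(w)\ge L\left(1-\frac{C\log(hL)}h\right),$$
*where $C$ is an absolute constant.*

So Path-SGD is exactly optimal among diagonal methods in the worst case. It is also asymptotically optimal at Gaussian initialization when $h/\log(hL)\to\infty$.

## 5 ALGORITHM: EXACT PATH DESCENT

Write each $u_a$ in polar angles. By (2), these angles and $y$ form $m-H$ coordinates in which $G$ is diagonal. A change of coordinates combined with per-coordinate learning rates therefore achieves $\kappa=1$, although neither does so alone. By Theorem 3.4, the angles never have to be computed.

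> **Algorithm 1** Exact Path Descent, one iteration
>
> **Require:** weights $w$, learning rate $\eta$, a minibatch.
>
> 1. Compute $\delta_e=\partial\ell/\partial w_e$ by back propagation.
> 2. Compute $\alpha$ and $\beta$ by (1).
> 3. For each hidden node $a$, set $\mu_a=(\alpha_a\beta_a)^{-1}\sum_{e\text{ leaving }a}w_e\delta_e$. Set $\mu_a=0$ at the inputs.
> 4. For each $e=(a\to b)$, set $w_e\leftarrow w_e-\eta\left(\dfrac{\delta_e}{\alpha_a\beta_b}-\mu_aw_e\right)$.
>
> **Ensure:** the updated weights.

Steps 2–4 take $O(m)$ arithmetic operations, independently of the batch size and the number of paths. Deleting the term $\mu_aw_e$ gives Path-SGD. The algorithm takes an Euler step in the exact direction. It does not solve the finite-step minimization problem of Neyshabur et al. (2015).

## 6 CONCLUSION

For the fully connected networks considered here, with $h\ge\log_2L$, both quotient coordinates and per-weight learning rates lose a factor of order at least $L$ against steepest descent on the paths. Path-SGD loses exactly $L$, and a linear-time correction removes the loss.

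We do not know whether some coordinate system attains $O(L)$ on all of $\mathcal Q_s$. Our upper bound for coordinates is only polynomial in the network size. The results concern the path metric and worst-case gradients, so they do not predict accuracy on a particular dataset, and we report no experiments. Networks with shared weights are left open.

## REFERENCES

Anonymous. Optimization of ReLU neural networks using quotient stochastic gradient descent. Manuscript under double-blind review.

V. Badrinarayanan, B. Mishra, and R. Cipolla. Symmetry-invariant optimization in deep networks. *arXiv:1511.01754*, 2015.

J. A. Bagnell and J. Schneider. Covariant policy search. In *IJCAI*, 2003.

J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3, 1981.

S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. In *NeurIPS*, 2018.

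F. W. Gehring and J. Väisälä. The coefficients of quasiconformality of domains in space. *Acta Mathematica*, 114, 1965.

J. Haegeman, J. I. Cirac, T. J. Osborne, I. Pižorn, H. Verschelde, and F. Verstraete. Time-dependent variational principle for quantum lattices. *Physical Review Letters*, 107, 2011.

S. Kakade. A natural policy gradient. In *NIPS*, 2001.

N. Korevaar. Upper bounds for eigenvalues of conformal metrics. *Journal of Differential Geometry*, 37, 1993.

A. Lebeurrier, T. Vayer, and R. Gribonval. Path-conditioned training: a principled way to rescale ReLU neural networks. *arXiv:2602.19799*, 2026.

P. Leroy, M. Nurisso, and F. Vaccarino. Rescaling shapes the geometry and dynamics of learning in ReLU networks. *arXiv:2612.06200*, 2026.

Q. Meng, S. Zheng, H. Zhang, W. Chen, Q. Ye, Z.-M. Ma, N. Yu, and T.-Y. Liu. $\mathcal G$-SGD: Optimizing ReLU neural networks in its positively scale-invariant space. In *ICLR*, 2019.

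B. Neyshabur, R. Salakhutdinov, and N. Srebro. Path-SGD: Path-normalized optimization in deep neural networks. In *NIPS*, 2015.

B. Neyshabur, Y. Wu, R. Salakhutdinov, and N. Srebro. Path-normalized optimization of recurrent neural networks with ReLU activations. In *NIPS*, 2016.

P. Stock and R. Gribonval. An embedding of ReLU networks and an analysis of their identifiability. *arXiv:2107.09370*, 2021.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## APPENDIX

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

### A. PROOFS FOR SECTION 3

**Proof of Lemma 3.3.** Scaling the hidden nodes by constants $c_a$ divides each $\beta_a$ by $c_a^2$. So exactly one scaling makes $\beta_a=1$ at all hidden nodes, and it depends smoothly on $w$. By backward induction in (1), this condition is equivalent to $|u_a|=1$ at all hidden nodes. In this normal form, $\alpha_a=f_a$.

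By the product rule, the vector $(dv_p)_p$ is a sum of one term from $dy$ and one term from each $du_a$. Summing over path prefixes and suffixes shows that their squared norms are $|dy|^2$ and $\alpha_a|du_a|^2$.

Now take two different terms. Let $a$ be the later node in a topological order, with the term from $dy$ placed first. Only paths through $a$ contribute to their inner product. The sum over the parts of these paths after $a$ factors out as
$$\sum_{e=(a\to b)}u_a(e)\,du_a(e)\,\beta_b=\langle u_a,du_a\rangle=0.$$
The terms are therefore orthogonal, which proves (2). ∎

**Proof of Theorem 3.4.** By (2), steepest descent in normal form is
$$\dot y=-\nabla_y\ell,\qquad \dot u_a=-f_a^{-1}\big(\nabla_{u_a}\ell-\langle u_a,\nabla_{u_a}\ell\rangle u_a\big).$$
Here $\langle u_a,\nabla_{u_a}\ell\rangle=g_a$. Also $f_e=f_aw_e^2$ when the tail $a$ is hidden, and $f_e=w_e^2$ when it is an input. This gives (3) in normal form. A fixed scaling preserves $g$, $f$ and $\dot w_e/w_e$, so (3) holds at every representative. Finally, $q_*(g)=-\sum_eg_e\dot w_e/w_e$, which is (4). ∎

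### B. PROOF OF THEOREM 4.1

Changing the signs of weights is an isometry of path metrics, so we take all signs positive. Since $\kappa_\rho\ge1$, we may assume $L\ge12$. Put
$$k=h-1,\qquad R=L^{1/2-1/h},\qquad \tau=L^{-3/2}.$$
The dimension $D=h_0h+(L-2)hk+h(h_L-1)$ satisfies
$$(L-2)hk\le D\le(L+1)hk.\tag{5}$$
Lengths and volumes in $\mathcal Q_s$ refer to $G$.

#### B.1 A family of networks

In each hidden layer, call one node *main* and the other $k$ nodes *side* nodes. Split $\{2,\dots,L-1\}$ into consecutive intervals $I_1,I_2$ whose sizes $M_1,M_2$ differ by at most one. Then $L/3\le M_j\le(L-1)/2$. Let $S_j$ be the set of side nodes in the layers $I_j$.

For $\xi\in(1,2)^D$ and $t_1,t_2\in[\tau,1]$, we define a network $\Psi(\xi,t_1,t_2)$ in normal form. Each hidden node has one outgoing *anchor* edge. Each of the other $D$ edges has its own parameter $\xi_e$. In the first weight layer, set $y_e=\xi_e/\sqrt{h_0h}$. For a hidden node $a$ in layer $l-1$, set $u_a=z_a/|z_a|$, where $z_a$ is as follows.

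- **Feeder node of block $j$** ($l\in I_j$ and $a\notin S_j$). The anchor goes to the main node and has entry $1$. Each edge to a side node has entry $t_j\xi_e/\sqrt{kL}$.
- **Inner node of block $j$** ($l\in I_j$ and $a\in S_j$). The anchor goes to a side node and has entry $1/\sqrt k$. The other $k-1$ edges to side nodes, called *wide* edges, have entries $\xi_e/\sqrt k$. The edge to the main node has entry $\xi_e/\sqrt{kL}$.
- **Last hidden layer** ($l=L$). The anchor has entry $1/\sqrt{h_L}$, and the other edges have entries $\xi_e/\sqrt{h_L}$.

We always have $1\le|z_a|^2\le5$, and feeders have $|z_a|^2\le1+4/L$. For fixed $(t_1,t_2)$, the map $\xi\mapsto\Psi(\xi,t_1,t_2)$ is a diffeomorphism onto an open set, because $z_a$ is recovered from $u_a$ using its anchor entry. Let $\Omega$ be the union of these open sets. The normal-form weights in $\Omega$ lie in $[1/(hL^2),2]$.

**Lemma B.1** *We have $1\le F\le4$. Nodes in layer 1 have mass at least $1/h$, and main nodes in later hidden layers have mass at least $e^{-2}$. In the $i$-th layer of $I_j$, the side nodes have total mass at most $8t_j^2$, and each has mass at least $ct_j^2i/(hL)$.*

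*Proof.* In normal form, a hidden node $a$ passes the fraction $u_a(e)^2$ of its mass along $e$. Every hidden layer has total mass $F=|y|^2$. The first two claims follow from the definition of $y$.

All nodes in the layer before $I_j$ are feeders. A feeder passes at least the fraction $(1+4/L)^{-1}$ to the main node. So the main nodes in $I_j$ have mass at least $(1+4/L)^{-L/2}\ge e^{-2}$.

A feeder passes a fraction between $t_j^2/(2L)$ and $4t_j^2/L$ to the side nodes. An inner node passes at most the fraction $2/L$ to the main node. Let $P_i$ be the side mass in the $i$-th layer of $I_j$, and put $P_0=0$. Then
$$(1-2/L)P_{i-1}+\frac{e^{-2}t_j^2}{2L}\le P_i\le P_{i-1}+\frac{16t_j^2}L.$$
Since $i\le L/2$, this gives $ct_j^2i/L\le P_i\le8t_j^2$. The amounts that one node passes to two side nodes differ by a factor of at most $4$. Each side node therefore has mass at least $P_i/(4k)$. ∎

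#### B.2 Volume

**Lemma B.2** *Suppose that $t_j=t$ and that the other of $t_1,t_2$ equals $1$. The volume Jacobian $J$ of $\xi\mapsto\Psi(\xi,t_1,t_2)$ satisfies*
$$J^{1/D}\ge c\,t^{2/3}R/\sqrt D.$$

*Proof.* Let node $a$ have $n\ge1$ non-anchor outgoing edges and anchor entry $\zeta$. The radial projection of the hyperplane $\{z:z_{\rm anchor}=\zeta\}$ to the unit sphere has Jacobian $\zeta/|z|^{n+1}$. At $z_a$ this is at least $10^{-n}$, since $\zeta\ge(n+1)^{-1/2}\ge2^{-n}$ and $|z_a|^2\le5$.

For a non-anchor edge $e$ with hidden tail $a$, let $\sigma_e$ be $\sqrt{f_a}$ times the coefficient of $\xi_e$ in $z_a$. In the first weight layer, let $\sigma_e=1/\sqrt{h_0h}$. By (2),
$$J\ge10^{-D}\prod_e\sigma_e.$$

Put $\theta_e=i/L$ if the tail of $e$ is a side node in the $i$-th layer of $I_1$ or $I_2$, and $\theta_e=1$ otherwise. Put $\chi_e=1$ if $e$ has an endpoint in $S_j$, and $\chi_e=0$ otherwise. Lemma B.1 gives
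$$\sigma_e\ge\frac{c\,\sqrt{\theta_e}\;t^{\chi_e}}{h\sqrt L}\times\begin{cases}\sqrt L&\text{if $e$ is wide},\\1&\text{otherwise}.\end{cases}$$
At most one factor $t$ occurs here. It comes from the mass when the tail is in $S_j$, and from the coefficient when the tail is a feeder of block $j$.

Each weight layer after the first has at most $hk$ non-anchor edges. Using (5), we obtain three estimates.

1. Since $M_j!\ge(M_j/e)^{M_j}$, we have $\prod_e\theta_e\ge\prod_{j=1}^2(M_j!/L^{M_j})^{hk}\ge(3e)^{-D}$.
2. We have $\sum_e\chi_e\le(M_j+1)hk\le2D/3$, because $L\ge12$.
3. There are $(L-4)k(k-1)\ge(1-2/h-5/L)D$ wide edges.

The lemma follows, since $h\sqrt L\le C\sqrt D$ and $L^{-5/L}\ge c$. ∎

#### B.3 Short curves

Let $\xi,\xi'$ be independent and uniform in $(1,2)^D$. Put $Z=\Psi(\xi,1,1)$ and $Z'=\Psi(\xi',1,1)$.

**Lemma B.3** *There is a random piecewise smooth curve $\Gamma$ in $\Omega$ from $Z$ to $Z'$ such that, for every Borel function $\lambda\ge0$,*
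$$\left(\mathbb E\Big(\int_\Gamma\lambda\Big)^D\right)^{1/D}\le\frac{C\sqrt D}R\left(\int_\Omega\lambda^D\,d{\rm vol}\right)^{1/D},$$
*where $\int_\Gamma$ is integration with respect to arc length.*

*Proof.* For $j=1$ and then $j=2$, make three moves.

1. Lower $t_j$ from $1$ to $\tau$ at unit rate.
2. In unit time, move the parameters of the weight layers $I_j$ linearly to their values in $\xi'$.
3. Raise $t_j$ back to $1$ at unit rate.

Finally, in unit time, move the parameters of weight layers $1$ and $L$ linearly to their values in $\xi'$.

We bound the speeds using (2), Lemma B.1 and $|du_a|\le|dz_a|$. The feeders of a block have total mass at most $M_jF\le2L$.

- In moves 1 and 3, only feeders change, with $|\dot z_a|^2\le4/L$. The squared speed is at most $8$.
- In move 2, feeders have $|\dot z_a|^2\le\tau^2/L$. Inner nodes have $|\dot z_a|^2\le1$ and total mass at most $4L\tau^2$. The squared speed is at most $6L\tau^2$.
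- In the final move, the squared speed is at most $1+F\le5$.

Fix a time. The pair $(t_1,t_2)$ is then deterministic, and we put $t=\min(t_1,t_2)$. The current parameters are independent, and each is a fixed convex combination of $\xi_e$ and $\xi'_e$. Each has density at most $2$, so their joint density is at most $2^D$. By Lemma B.2 and a change of variables, the current point $X$ satisfies
$$\big(\mathbb E\lambda(X)^D\big)^{1/D}\le\frac{C\sqrt D}{t^{2/3}R}\left(\int_\Omega\lambda^D\,d{\rm vol}\right)^{1/D}.$$
Multiply by the speed bounds and apply Minkowski's integral inequality over time. The time integral of the speed bound times $t^{-2/3}$ is at most
$$4\sqrt8\int_\tau^1t^{-2/3}dt+2\sqrt{6L}\,\tau^{1/3}+\sqrt5\le C.\qquad∎$$

#### B.4 Comparison with Euclidean space

Suppose that $\kappa_\rho\le\kappa_0$ on $\Omega$. The law $\nu$ of $\rho(Z)$ is absolutely continuous. Let $\delta$ be the supremum of the radii for which every open ball has $\nu$-measure at most $7^{-D}/2$. Then $0<\delta<\infty$. By continuity from below, open balls of radius $\delta$ also satisfy this bound.

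Some ball $B(x,2\delta)$ has measure greater than $7^{-D}/2$. The ball $B(x,3\delta)$ is covered by $7^D$ open balls of radius $\delta$, so its measure is at most $1/2$. With probability at least $7^{-D}/4$, we therefore have
$$\rho(Z)\in B(x,2\delta)\quad\text{and}\quad\rho(Z')\notin B(x,3\delta).$$

Let $\lambda=\|d\rho\|_{\rm op}$ on $\Omega\cap\rho^{-1}(B(x,3\delta))$, and $\lambda=0$ elsewhere. On the event above, $\rho(\Gamma)$ has length at least $\delta$ inside $B(x,3\delta)$. Hence
$$\left(\mathbb E\Big(\int_\Gamma\lambda\Big)^D\right)^{1/D}\ge\frac\delta{28}.\tag{6}$$

On $\Omega$, every singular value of $d\rho$ is at least $\|d\rho\|_{\rm op}/\sqrt{\kappa_0}$. So $\lambda^D\le\kappa_0^{D/2}|\det d\rho|$. Since $\rho$ is injective,
$$\left(\int_\Omega\lambda^D\,d{\rm vol}\right)^{1/D}\le\sqrt{\kappa_0}\;{\rm vol}\big(B(x,3\delta)\big)^{1/D}\le\frac{C\sqrt{\kappa_0}\,\delta}{\sqrt D}.\tag{7}$$
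Lemma B.3, (6) and (7) give $\sqrt{\kappa_0}\ge cR$. After decreasing $c$, some point of $\Omega$ has $\kappa_\rho\ge cR^2=cL^{1-2/h}$. ∎

### C. PROOF OF PROPOSITION 4.2

(a) Let $r=(\sqrt{f_e})_e$. Up to the fixed signs, its blocks are $y$ and the vectors $\sqrt{f_a}\,u_a$. So $r$ determines the point of $\mathcal Q_s$, and
$$|dr|^2=G+\sum_{a\text{ hidden}}(d\sqrt{f_a})^2\ge G.$$
Also $r_e$ is the norm of $(v_p)_{p\ni e}$, so $(dr_e)^2\le\sum_{p\ni e}(dv_p)^2$. Summing gives $|dr|^2\le LG$.

Let $\Pi$ be the orthogonal projection onto $\mathcal F$, and set $\rho=\Pi r$, written in an orthonormal basis. The indicator vectors of the skeleton paths span $\mathcal F$, so $\rho$ is a linear function of the sums of $r$ along them.

Let $\Delta$ be a difference $r-r'$ or a tangent vector $dr$. It has the same sign pattern as the flow $f-f'$ or $df$, respectively. Merge all inputs and outputs into one node, and orient the edges by these signs. By the usual decomposition of a circulation into cycles, each edge with $\Delta_e\ne0$ lies on a simple directed cycle in the support of $\Delta$. The signed indicator $\chi$ of this cycle lies in $\mathcal F$ and has at most $H+1$ nonzero entries. Therefore
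$$|\Delta_e|\le\langle\Delta,\chi\rangle=\langle\Pi\Delta,\chi\rangle\le\sqrt{H+1}\,|\Pi\Delta|.$$
So $\rho$ is injective, and $G/(m(H+1))\le|d\rho|^2\le LG$.

(b) By (2),
$$G/F=(d\log|y|)^2+|d(y/|y|)|^2+\sum_a(f_a/F)|du_a|^2.$$
Each spherical orthant lies in a hemisphere. On that hemisphere, stereographic projection from the opposite pole multiplies tangent lengths by a factor in $[1/2,1]$. Take as coordinates $\log|y|$, the projection of $y/|y|$, and the projections of the $u_a$ divided by $\sqrt h$. Under the stated assumption, $G/(4BF)\le|d\rho|^2\le BG/F$. ∎

### D. PROOFS FOR DIAGONAL METHODS

In a fully connected network, every weight layer and every hidden layer has total mass $F$. By (4),
$$q_*(f)=LF-(L-1)F=F.\tag{8}$$
Call a flow *neutral* if $g_a=0$ at every hidden node. A neutral flow has $q_*(g)=\sum_eg_e^2/f_e$.

**Proof of Theorem 4.3.** Equation (4) gives $q_*\le q_{\rm path}$. Let $(\psi_p)_p$ be the velocity of the path values along the $G$-gradient of the loss. Then $|\psi|^2=q_*(g)$. Pairing the gradient with a change of $\log|w_e|$ gives $g_e=\sum_{p\ni e}v_p\psi_p$. By Cauchy–Schwarz,
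$$q_{\rm path}(g)\le\sum_e\sum_{p\ni e}\psi_p^2\le Lq_*(g).$$
In the fully connected case, $g=f$ attains the ratio $L$ by (8). Alternating signs on a four-cycle within one weight layer give a neutral flow, which attains the ratio $1$. ∎

**Proof of Theorem 4.4.** A diagonal method has $q(g)=\sum_e\gamma_eg_e^2/w_e^2$.

(a) Here $f$ is constant on each weight layer. Label the nodes of layer $l$ by the $h_l$-th roots of unity $\omega_a$. Let $g'$ and $g''$ be the real and imaginary parts of $(f_e\omega_a\omega_b)_{e=(a\to b)}$. The labels in each layer sum to zero, so both are neutral flows. Since $g_e'^2+g_e''^2=f_e^2$,
$$q(g')+q(g'')=q(f),\qquad q_*(g')+q_*(g'')=LF.$$
The minimum of $q/q_*$ is thus at most $q(f)/(LF)$. By (8), the maximum is at least $q(f)/F$.

(b) We use a vertex argument as in Beck & Fiala (1981). In each weight layer, consider the polytope of matrices with zero row and column sums and with $|g_e|\le f_e$. It contains $0$, so it has a vertex. At a vertex, at most $2h$ entries satisfy $|g_e|<f_e$. One vertex from each layer gives a neutral flow $g$ with
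$$q(g)\le q(f),\qquad q_*(g)\ge L\big(F-2h\max_ef_e\big).$$
Together with (8), this shows that at every $w$, for every diagonal method,
$$\kappa(w)\ge L\big(1-2h\max_ef_e/F\big).\tag{9}$$

The ratios $f_e/F$ do not change when a weight layer is multiplied by a constant, so take all variances equal to $1$. We may assume $h\ge C\log(hL)$, since otherwise the claim is trivial.

We use the following case of Bernstein's inequality (Vershynin (2018), Section 2.8). A weighted average of independent squared standard Gaussians, with coefficients at most $3/h$, lies in $[1/2,3/2]$ with probability at least $1-2e^{-ch}$.

Suppose the values of $\alpha$ in one layer are within a factor $3$ of each other. Conditionally on them, (1) and this inequality give the same property in the next layer, except with probability $2he^{-ch}$. The same argument applies backward to $\beta$. A union bound, together with the Gaussian tail bound, shows that the following hold in all layers with probability at least $1-1/(hL)$:

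- the values of $\alpha$ are within a factor $3$ of each other, and so are the values of $\beta$;
- $\sum_ew_e^2\ge h^2/2$ and $\max_ew_e^2\le C\log(hL)$.

Since $f_e=\alpha_aw_e^2\beta_b$ sums to $F$ on each weight layer, we get $f_e/F\le C\log(hL)/h^2$ for all $e$. Substituting this into (9) completes the proof. ∎
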